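\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\title{Ross's Second Conjecture for a Single Server Queue with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single server queue with exponential service times and Poisson arrivals whose
rate is a stationary ergodic process. When the service rate is constant and exceeds the mean
arrival rate, we prove that the stationary mean queue length, workload and waiting time are
non-increasing in the speed at which the arrival rate fluctuates. The rate process need not be
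stochastically monotone, reversible or Markov, and it may overload the server part of the time.
This settles Ross's second conjecture for exponential service times, and in particular for
every stable MMPP/M/1 queue. The conjecture is known to fail for some other service distributions.

When the service rate also fluctuates, but does not depend on the queue length, the same
monotonicity holds for the mean number of jobs found by an arrival. As an application, under
linear holding costs the cost of the best fixed service rate is non-increasing in the speed of
the phase process.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how congestion at a single server depends on the time scale on which its load
varies. Jobs arrive according to a Poisson process with a random rate $\lambda(ct)$, where
$\lambda(\cdot)$ is stationary and $c>0$ is the \emph{fluctuation rate}. The standard example is a
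Markov-modulated Poisson process (MMPP) whose phase process has its generator multiplied by
$c$. Raising $c$ leaves the distribution of the arrival rate unchanged and shortens both the
bursts and the lulls. Ross \cite{Ross} conjectured that the mean delay is smallest when the
arrival rate is constant and, secondly, that it decreases in $c$.

Our motivation comes from the study of service rate control by Kumar, Lewis and Topaloglu
\cite{KLT}. They show that the optimal service rate is monotone in the phase when the phase
process is stochastically monotone, and that this can fail for a cyclic phase process. Yet the
costs in their numerical study decrease with $c$ for the cyclic process just as they do for the
birth and death process. This is so even when the service rate is fixed, where the system is an
MMPP/M/1 queue. Their tables suggest that, with exponential service times, monotonicity in $c$
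requires no assumption on how the phases follow one another.

We prove that this is the case. For a constant service rate and any stationary ergodic arrival
rate with a smaller mean, the mean queue length is non-increasing in $c$
(Theorem~\ref{thm:main}). The result follows from a statement about a single deterministic
arrival profile: if the queue starts empty and the profile is stretched in time at the same
height, the mean number of jobs found by an arrival cannot go down. A time change extends that
statement to service rates that vary with the environment.

The proof does not use stochastic orders. We express the derivative with respect to the time
scale through the forward equation for the queue length and the backward equation for the time
to empty the system. From these two solutions we construct local estimates of the load, all of
which agree when the arrival rate is constant. We then add exact derivatives, built from the
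discrepancies between the estimates, until the sign can be checked pointwise. The use of an
adjoint solution with logarithmic test functions has a precedent in the work of Liu, Lou, Peng and
Zhou \cite{LLPZ} on principal eigenvalues of time-periodic parabolic operators.

Rolski \cite{Rolski81} proved Ross's first conjecture and later gave an upper bound in terms of
a frozen environment \cite{Rolski86}. Comparisons between two finite fluctuation rates have
relied on positive dependence in the environment. Chang, Chao and Pinedo \cite{CCP} treat a
special class of Markov environments, B\"auerle and Rolski \cite{BR} treat chains that are
stochastically monotone together with their time reversals, and Miyoshi and Rolski \cite{MR}
give further results of this type. Gupta et al.\ \cite{Gupta} study the effect of the
fluctuation rate on an exponential queue with two phases. For sinusoidal arrival rates, Green,
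Kolesar and Svoronos \cite{GKS} examine numerically how delays depend on the number of events
per cycle.

Leskel\"a \cite{Leskela} asked whether the second conjecture holds for every stationary ergodic
arrival rate. Shmalo \cite{Shmalo} recently showed that it does not, using a nearly cyclic phase
process and nearly deterministic service times. He also characterizes the service distributions
for which the second-order term of the light traffic expansion is monotone in every bounded
environment. The exponential distribution is among them but, as he notes, this does not give
monotonicity at a fixed load. Theorem~\ref{thm:main} gives it at every load below capacity, and
his examples show that an assumption on the service distribution is needed.

The paper proceeds as follows. Section~\ref{sec:model} describes the model and reduces the
problem to smooth periodic arrival rates. Section~\ref{sec:main} states and proves the main
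result. Section~\ref{sec:apps} applies it to fixed rate policies and periodic arrivals, and
Section~\ref{sec:conclude} concludes. Two routine proofs are in the Appendix.

\section{Model Formulation}\label{sec:model}

The queue has one server and an infinite buffer. Service requirements are independent and
exponential with mean 1. Given locally integrable functions $\lambda\ge0$ and $\mu>0$ and a
number $N>0$, let jobs arrive as a Poisson process of rate $N\lambda(t)$ and let the server work
at rate $N\mu(t)$. Up to a change in the unit of time, this is the queue with rates
$\lambda(ct)$ and $\mu(ct)$, where $c=1/N$. If the system is empty at time $t_1$, the number of
jobs present at time $t$ has the distribution of
\begin{equation}\label{eq:loynes}
X^N(t)=\sup_{0\le h\le t-t_1}\Big[\Pi_1\Big(N\int_{t-h}^t\lambda\Big)
-\Pi_2\Big(N\int_{t-h}^t\mu\Big)\Big],
\end{equation}
where $\Pi_1,\Pi_2$ are independent unit rate Poisson processes. Taking $t_1=-\infty$ gives the
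steady state \cite{Loynes}.

\subsection{The Stationary Formulation}

An \emph{environment} is a measurable, jointly stationary process $(\lambda(t),\mu(t))$,
independent of $\Pi_1$ and $\Pi_2$, with $\lambda\ge0$, $\mu>0$, finite means and
$\bar\lambda:=\E\lambda(0)>0$. Let $X_c=X^{1/c}(0)$ with $t_1=-\infty$, and define
\[
L(c)=\E X_c,\qquad A(c)=\E[\lambda(0)X_c]/\bar\lambda .
\]
Both are allowed to be infinite. When the environment is ergodic and $\bar\lambda<\E\mu(0)$, the
queue is stable, $L(c)$ is the \textbf{mean queue length} and $A(c)$ is the \textbf{mean number
of jobs found by an arrival}. If in addition $\mu$ is constant, then the mean workload is
$L(c)/\mu$, the mean first-come first-served waiting time is $A(c)/\mu$, and Little's law gives
\begin{equation}\label{eq:little}
L(c)=(\bar\lambda/\mu)\,\big(1+A(c)\big).
\end{equation}

\subsection{The Periodic Formulation}

Call a deterministic function $\lambda$ \emph{regular} if it is smooth, strictly positive and
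periodic, with mean less than 1. For a regular $\lambda$ with period $\Theta$, take $\mu\equiv1$
and $t_1=-\infty$, and put
\[
J(N)=\int_0^\Theta\lambda(t)\,\E[1+X^N(t)]\,dt .
\]
The next result shows that it is enough to study this function near $N=1$.

\begin{prop}\label{prop:reduce}
The following hold.
\begin{enumerate}
\item For regular $\lambda$, $J(N)$ is finite and the distribution of $X^N(t)$ is continuous in $N$.
\item Suppose that $J'(1)$ exists and is non-negative for every regular $\lambda$. Then:
\begin{enumerate}
\item for all integrable $\lambda\ge0$ and $\mu>0$ on $[0,t_0]$, with $t_1=0$, the integral
$\int_0^{t_0}\lambda(t)\E X^N(t)\,dt$ is non-decreasing in $N$;
\item in every environment, $A(c)$ is non-increasing in $c$.
\end{enumerate}
\end{enumerate}
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Monotonicity in the Fluctuation Rate}\label{sec:main}

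\begin{thm}\label{thm:main}
For the single server queue with exponential service requirements, the following hold.
\begin{enumerate}
\item Let $\lambda\ge0$ and $\mu>0$ be integrable on $[0,t_0]$ and let the queue be empty at time
$0$. Then $\int_0^{t_0}\lambda(t)\E X^N(t)\,dt$ is non-decreasing in $N$.
\item In every environment, $A(c)$ is non-increasing in $c$.
\item If $\lambda$ is stationary and ergodic and $\mu>\bar\lambda$ is constant, then the mean
queue length, the mean workload and the mean waiting time are non-increasing in $c$.
\end{enumerate}
\end{thm}

By Proposition~\ref{prop:reduce} and \eqref{eq:little}, it suffices to show that $J'(1)\ge0$ for
a regular $\lambda$. We fix such a $\lambda$ for the rest of the section.

\subsection{The Forward and Backward Equations}

Take $N=1$. Let $R_j(t)=\PR(X^1(t)\ge j)$, and let $y_j(t)$ be the expected time to empty the
system starting with $j$ jobs at time $t$. These functions are periodic, $R_0=1$, $y_0=0$, and
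for $j\ge1$,
\begin{align}
R_j'&=\lambda(R_{j-1}-R_j)+R_{j+1}-R_j,\label{eq:fwd}\\
-y_j'&=1+\lambda(y_{j+1}-y_j)+y_{j-1}-y_j.\label{eq:bwd}
\end{align}
Write $\pi_j(x)=e^{-x}x^j/j!$ and $\hat x=\int_t^{t+x}\lambda$. Define the following functions of
$t$ and $x\ge0$, with sums over $j\ge0$:
\begin{gather*}
T=\sum R_j(t)\pi_j(x),\qquad F=\sum R_{j+1}(t)\pi_j(x),\qquad G=\sum R_{j+2}(t)\pi_j(x),\\
v=\sum y_j(t+x)\pi_j(\hat x),\qquad w=\sum y_{j+1}(t+x)\pi_j(\hat x),\qquad p=T-F,\qquad b=w-v .
\end{gather*}
Thus $F$ is the tail of the workload at time $t$, and $T$ is the tail of the sojourn time of a
job arriving then. We use the commuting operators
\[
\partial=\frac{\partial}{\partial x},\qquad
D=\frac1{\lambda(t)}\Big(\frac{\partial}{\partial t}-\frac{\partial}{\partial x}\Big).
\]
Since $\pi_j'=\pi_{j-1}-\pi_j$, equations \eqref{eq:fwd} and \eqref{eq:bwd} become
\begin{equation}\label{eq:system}
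\partial T=-p,\quad \partial F=G-F,\quad DF=p,\quad DG=F-G,\quad Dv=-b,\quad \partial w=b-1,
\end{equation}
with $T=1$ and $v=0$ at $x=0$. Moreover,
\[
DT=\frac{1-R_1}{\lambda}\,\pi_0+\sum_{j\ge1}(R_{j-1}-R_j)\pi_j\ge0 .
\]
The following notation is used throughout:
\[
z=-\log T,\quad r=\frac FT,\quad s=\frac GF,\quad k=1-r,\quad m=\frac1k,\quad n=\frac rk,\quad
\sigma=\frac{1-r}{1-s},\quad \ell=\log\frac sr .
\]
From \eqref{eq:system},
\begin{equation}\label{eq:ratios}
\partial z=k,\qquad \partial r=r(s-r),\qquad Dr=k+r\,Dz,\qquad Ds=(r-s)/r .
\end{equation}

\begin{prop}\label{prop:bounds}
There is a constant $C$ such that, for all $t$ and $x$, the ratios $r$ and $s$ lie in
$[1/C,1-1/C]$, the functions $z$ and $v$ lie in $[x/C,Cx]$, $1\le b\le C$ and $DT\le CT$.
\end{prop}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Let $\av{f}=\lim_{a\to\infty}\int_0^\Theta\int_0^a f(t,x)\lambda(t)\,dx\,dt$. If $f$ is
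continuously differentiable, periodic in $t$ and tends to zero uniformly as $x\to\infty$, then
\begin{equation}\label{eq:green}
\av{Df}=\int_0^\Theta f(t,0)\,dt,\qquad \av{\partial f}=-\int_0^\Theta\lambda(t)f(t,0)\,dt .
\end{equation}
By Proposition~\ref{prop:bounds}, every function to which we apply \eqref{eq:green} decays
exponentially in $x$.

\begin{lem}\label{lem:deriv}
$J'(1)=\av{T-pb}$.
\end{lem}
\begin{proof}
Define $T^N,F^N,p^N$ as above from the distribution of $X^N(t)$, with $\pi_j(Nx)$ in place of
$\pi_j(x)$. Then $J(N)=N\av{T^N}$ and $DF^N=-\partial T^N=Np^N$. Hence
\[
D(F^Nv)+\partial(T^Nw)=-(N-1)p^Nb-T^N .
\]
By \eqref{eq:green}, the left side integrates to $-\int_0^\Theta\lambda(t)w(t,0)\,dt$, which does
not depend on $N$. Therefore $\av{T^N}-\av T=-(N-1)\av{p^Nb}$. Since $b$ is bounded and continuous,
Proposition~\ref{prop:reduce}(1) gives $\av{p^Nb}\to\av{pb}$ as $N\to1$.
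\end{proof}

\subsection{A Decomposition of the Derivative}

For $u>0$ let
\[
\varrho_u=\frac u{1+u},\quad U_u=u(1+u),\quad \ell_u=\log\frac{\varrho_u}r,\quad
g_u=\ell_u+\frac1u,\quad W_u=1-k(1+u)+kU_u\ell_u,
\]
and
\[
\hat v_u=U_u\log\frac{\varrho_u}F=U_u(z+\ell_u),\qquad \hat w_u=(1+u)(1+zu).
\]
In a stationary M/M/1 queue with mean queue length $u$ we have $r=s=\varrho_u$, $n=u$,
$v=\hat v_u$ and $w=\hat w_u$. In general these relations yield four estimates of $u$. They are
$n$, $n'=s/(1-s)$, and the numbers $\eta$ and $\omega$ defined by
\[
\hat v_\eta=v,\quad z+\ell_\eta\ge0,\qquad\qquad \hat w_\omega=w,\quad\omega\ge0 .
\]
On these ranges $\hat v_u$ and $\hat w_u$ increase from $0$ and $1$, with derivative at least 1, so
$\eta$ and $\omega$ are well defined and smooth. At $x=0$ we have $\eta=n$. For $x>0$, $\eta$ lies
between $n$ and the root of $U_u=v/z$. Also $(1+z)\omega\le w$. By Proposition~\ref{prop:bounds},
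$\eta$, $1/\eta$ and $\omega$ are bounded.

We measure the discrepancies between the estimates with the weights
\[
\alpha_u=\frac{F\,(z+g_u)}{2(1+u)},\qquad \beta_u=\frac{Tz}{2(1+u)} .
\]
Note that $\alpha_u$, like $\hat v_u$, depends only on $u$ and $F$. Put
\[
\Phi=\int_n^\eta(v-\hat v_u)\alpha_u\,du,\qquad \Psi=\int_n^\omega(w-\hat w_u)\beta_u\,du,\qquad
V=F\log\frac sF-\int_n^{n'}\alpha_u\,du .
\]
To state the decomposition, let $\gamma(a)=a-1-\log a\ge0$ and
\begin{gather*}
M=1+\eta,\quad \tilde M=1+\omega,\quad \tau=\tilde M/M,\quad \delta=z(\omega-\eta),\quad
\xi=kM-1,\quad \chi=\eta\ell_\eta+\varrho_\eta\xi,\\
K=\int_r^s\frac{\log(\varrho/r)}{1-\varrho}\,d\varrho\ \ge0,\qquad
\Gamma=(k+rz)\,w\,\gamma(1/\tau)+z(v+1)\,\gamma(\tau)\ \ge0,\\
I=\int_n^\eta\big[b(k-rg_u)+k(v-\hat v_u)g_u+2kU_u\ell_u-zW_u\big]\frac{du}{1+u}.
\end{gather*}

\begin{prop}\label{prop:decomp}
We have
\begin{equation}\label{eq:decomp}
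T-pb+D(\Phi+Vv)+\partial(\Psi+Tzw)=T\big(\tfrac12\Gamma+\mathcal P+C_vv+C_ww+\mathcal F\big),
\end{equation}
where
\begin{align*}
\mathcal P&=\tfrac14(1+r)\delta^2-\tfrac12\chi\delta+\tfrac12I,\\
C_v&=\tfrac12\big[z\gamma(\sigma)+\sigma\ell+(r-s)/s-K+k\log\sigma\big],\\
C_w&=\tfrac12r\big[z\gamma(1/\sigma)+K-\ell\big],\\
\mathcal F&=1-z+\tfrac12zm^2(1+zn)(r\,Dr+\partial r).
\end{align*}
\end{prop}
\begin{proof}
For fixed $u$ we have $D\hat v_u=-U_u/n$, $D\alpha_u=\alpha_u/n-p/(2(1+u))$,
$\partial\hat w_u=kU_u$ and $\partial(Tz)=p(1-z)$. The integrands of $\Phi$ and $\Psi$ vanish at the
upper limits, so
\[
D\Phi=\frac T2\int_n^\eta\frac{f_u\,du}{1+u}-(v-\hat v_n)\alpha_nDn,\qquad
\partial\Psi=\frac T2\int_n^\omega\frac{\tilde f_u\,du}{1+u}-(w-\hat w_n)\beta_n\partial n,
\]
where
\begin{align*}
f_u&=(kU_u-rb)(z+g_u)+k(v-\hat v_u)(z+g_u-1),\\
\tilde f_u&=(b-1-kU_u)z+k(1-z)(w-\hat w_u).
\end{align*}

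Consider the two integrals first. Substituting $w-\hat w_u=b+(v-\hat v_u)-(1+u)+U_u\ell_u$ shows that
$f_u+\tilde f_u$ is the bracket in the definition of $I$. The remaining part is
\[
\int_\eta^\omega\frac{\tilde f_u\,du}{1+u}=\big[(k+rz)w-z(v+1)\big]\log\tau
-k(\omega-\eta)\Big[1-z+z(2-z)\frac{\omega+\eta}2\Big].
\]
Use $\log\tau=\gamma(1/\tau)+1-1/\tau$ in the term with $w$, and $-\log\tau=\gamma(\tau)-(\tau-1)$
in the term with $v+1$. Since
\begin{equation}\label{eq:wtau}
w(1-1/\tau)=(\omega-\eta)(1+z\omega),\qquad
(v+1)(\tau-1)=(\omega-\eta)\big(\eta z+\eta\ell_\eta+1/M\big),
\end{equation}
this part equals $\Gamma+\frac12(1+r)\delta^2-\chi\delta$. The two integrals therefore contribute
$T(\frac12\Gamma+\mathcal P)$.

The other terms on the left of \eqref{eq:decomp} add up to
\begin{multline*}
\big[p-Tz+V+DV-\alpha_nDn\big]v+\big[Fz-V-\beta_n\partial n\big]w\\
+\big[T(1-z)+\hat v_n\alpha_nDn+\hat w_n\beta_n\partial n\big].
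\end{multline*}
The last bracket is $T\mathcal F$, because $Dn=m^2Dr$ and $\partial n=m^2\partial r$. The second is
$TC_w$, because
\[
\int_n^{n'}\alpha_u\,du=\tfrac12F(z\log\sigma+\ell+K),\qquad \beta_n\partial n=\tfrac12Fz(1-1/\sigma).
\]
Finally, $V+DV-\alpha_nDn$ is the sum of the three expressions
\begin{align*}
(1+D)\big(F\log(s/F)\big)&=T(z+\ell)-p+T(r-s)/s,\\
-\alpha_{n'}Dn'&=\tfrac12T\big[(z+\ell)(\sigma-1)-(r-s)/s\big],\\
-\int_n^{n'}(\alpha_u+D\alpha_u)\,du&=-\tfrac12T(z\log\sigma+\ell+K)+\tfrac12p\log\sigma ,
\end{align*}
so the first bracket is $TC_v$.
\end{proof}

The estimates that follow use the elementary inequalities, for $a,a'>0$,
\begin{equation}\label{eq:logs}
\frac{a-a'}a\le\log\frac a{a'}\le\frac{a-a'}{a'},\qquad
\Big|\log\frac a{a'}\Big|\ge\frac{2|a-a'|}{a+a'},\qquad
\gamma(a)\ge\frac{(a-1)^2}{2\max(a,1)} .
\end{equation}

\subsection{The Forward Term}

The term $\mathcal F$ involves only the distribution of the queue length. After integration it
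can be bounded below by a function without derivatives.

\begin{lem}\label{lem:forward}
$\av{T\mathcal F}\ge\av{T\mathcal B}$, where
\[
\mathcal B=\begin{cases}
\frac12(\sigma-1)+\frac14(\sigma-1)^2(2zm+z^2m^2)&\text{if }\sigma\ge1,\\[2pt]
\frac14(\sigma^2-1)+\frac12(\sigma-1)^2zm&\text{if }\sigma<1.
\end{cases}
\]
\end{lem}
\begin{proof}
\emph{Step 1.} For a smooth function $f(z,r)$, equations \eqref{eq:system} and \eqref{eq:ratios} give
\begin{align}
D(Ff)&=T\big[k(f-f_z)+(f_z+rf_r)Dr\big],\label{eq:n1}\\
\partial(Tf)&=T\big[k(f_z-f)+f_r\,\partial r\big],\label{eq:n2}\\
D(pf)+\partial(f\,DT)&=f_r\,(p\,Dr+DT\,\partial r).\label{eq:n3}
\end{align}
The first two integrate to zero if $f(0,\cdot)=0$. The third always does, since $\lambda DT=p$ at
$x=0$. Apply \eqref{eq:n1} with $f=zm$, and the sum of \eqref{eq:n1} and \eqref{eq:n2} with
$f=zm/2+z^2n^2/4$. This yields
\begin{equation}\label{eq:F1}
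\av{T\mathcal F}=\av{T(m+znm)Dr}-\tfrac12\av{T(m+zn^2)Dr}
=\tfrac12\av{T\big(m+z(m^2-1)\big)Dr}.
\end{equation}

\emph{Step 2.} Let $H(z,r)=zm/4+z^2(m^2-3)/12$. Both $H$ and $H_z$ are convex in $r$. Put
$\Delta(a,a')=H(z,a)-H(z,a')-H_r(z,a')(a-a')\ge0$. Then
\[
D\big(FH(z,s)\big)+\partial\big(TH(z,r)\big)
=-T\Delta(r,s)-F\Delta(s,r)+pH_z(z,r)-r\,DT\,H_z(z,s),
\]
and the left side integrates to zero. Now $DT\ge0$, and convexity gives
$rH_z(z,s)\ge rH_z(z,r)+H_{zr}(z,r)\,\partial r$. Using \eqref{eq:n3} with $f=H_z$, we obtain
\[
\av{T\Delta(r,s)}\le\av{TH_z\,Dr-H_{zr}\,DT\,\partial r}=\av{T(H_z+kH_{zr})Dr}=\av{T\mathcal F},
\]
where the last equality is \eqref{eq:F1}. Explicitly,
\[
\Delta(r,s)=(\sigma-1)^2\big[\tfrac14zm+\tfrac1{12}(2\sigma+1)z^2m^2\big].
\]

\emph{Step 3.} Write $m_s=1/(1-s)$ and $\vartheta(a)=\log\frac a{1-a}+\frac1{1-a}$, so that
$\vartheta'(a)=1/(a(1-a)^2)$. Let
\[
S=D(FZ)+\partial\big(T[k\vartheta(r)-zm]\big),\qquad Z=(1-s)\vartheta(s)-m_s\log(s/F).
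\]
At $x=0$ we have $r=R_1$ and $R_1'=\lambda k-r(1-s)$. By periodicity,
$\int_0^\Theta\lambda k\vartheta(r)\,dt=\int_0^\Theta r(1-s)\vartheta(r)\,dt$ there. Hence
\[
\av S=\int_0^\Theta r(1-s)\big[\vartheta(s)-\vartheta(r)-m_s^2\ell\big]\Big|_{x=0}\,dt\le0,
\]
because the bracket equals $\int_r^s\big((1-a)^{-2}-(1-s)^{-2}\big)\,da/a$. The two terms of $S$ are
\begin{align*}
D(FZ)&=pZ+pm_s+T(s-r)\big[m_s+(z+\ell)m_s^2+\log n'\big],\\
\partial\big(T[k\vartheta(r)-zm]\big)&=-p[k\vartheta(r)-zm]-T+T(s-r)\big[1-r\log n-rzm^2\big].
\end{align*}
Adding them gives $S/T=z(\sigma-1)^2(m+n/\sigma)+S_0$, where
\[
S_0=2(\sigma-1)+(s-r)+\ell\big[(s-r)m_s^2-\sigma\big]+\big[k^2+r(s-r)\big](\ell+\log\sigma).
\]
For fixed $r$, $S_0$ vanishes at $s=r$ and
\[
\frac{dS_0}{ds}=2km_s^2+(s-r)\frac{1+m_s^2}s+\ell\big[rm_s^2+2(s-r)m_s^3\big]+r(\ell+\log\sigma).
\]
For $s\ge r$ this is at least $2km_s^2=2\,d\sigma/ds$, so $S_0\ge2(\sigma-1)$. For $s<r$ we subtract
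$d(\sigma^2)/ds=2km_s^2+2k(s-r)m_s^3$, drop the negative last term, and use $r\ell\le s-r$ and
$\ell-k\ge\log s$. The result is
\[
\frac{d(S_0-\sigma^2)}{ds}\le(s-r)\,m_s^3\Big[\frac1s-s+2\log s\Big]\le0 ,
\]
so $S_0\ge\sigma^2-1$. In both cases $\Delta(r,s)+S/(4T)\ge\mathcal B$. The lemma follows from
Step 2 and $\av S\le0$.
\end{proof}

\subsection{The Terms Involving the Backward Solution}

\begin{lem}\label{lem:P}
$W_\eta\ge0$, $\ v\ge kM^2-M$, $\ \mathcal P\ge0$ and $4\mathcal P\ge W_\eta-2\delta\xi$.
\end{lem}
\begin{proof}
Keep $r$ fixed, and let primes denote derivatives in $u$ or $\eta$. We have $\ell_u'=1/U_u$,
$W_u'=k(2u+1)\ell_u$ and $\ell_n=W_n=0$, so $W_u\ge0$. The function $g_u$ is decreasing and
$rg_n=k$, so $k-rg_u$ has the sign of $u-n$. By \eqref{eq:logs},
\begin{equation}\label{eq:ul}
u\ell_u\ge(1+u)(\varrho_u-r)=k(1+u)-1 .
\end{equation}
In particular $v\ge M\eta\ell_\eta\ge M\xi=kM^2-M$. We will show that
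\begin{equation}\label{eq:I}
I\ge W_\eta,\qquad I\ge(\chi-\xi)^2,\qquad 2(1+r)I\ge\chi^2 .
\end{equation}
The third inequality gives $\mathcal P\ge0$. The first two give
\[
4\mathcal P-W_\eta+2\delta\xi=(1+r)\delta^2-2\delta(\chi-\xi)+2I-W_\eta\ge(\delta-\chi+\xi)^2\ge0 .
\]

\emph{Case $\eta\ge n$.} Drop the term with $b$ from $I$ and write
$v-\hat v_u=z(U_\eta-U_u)+U_\eta\ell_\eta-U_u\ell_u$. Then $I\ge I_0(\eta)+zI_1(\eta)$, where
\begin{align*}
I_0(\eta)&=\int_n^\eta\big[k(U_\eta\ell_\eta-U_u\ell_u)g_u+2kU_u\ell_u\big]\frac{du}{1+u},\\
I_1(\eta)&=\int_n^\eta\big[k(U_\eta-U_u)g_u-W_u\big]\frac{du}{1+u}.
\end{align*}
Since $\int_n^\eta g_u\,du/(1+u)\ge\ell_\eta$ and $W_\eta\le k(2\eta+1)\ell_\eta(\eta-n)$, we get
$I_1'\ge0$ and
\[
I_0'\ge k\big(1+(2\eta+1)\ell_\eta\big)\ell_\eta+2k\eta\ell_\eta=k(2\eta+1)\ell_\eta(1+\ell_\eta).
\]
Thus $I\ge I_0$. The functions we compare with $I_0$ all vanish at $\eta=n$, so it is enough to
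compare derivatives. Clearly $W_\eta'\le I_0'$. Next, $1/M=k-(\varrho_\eta-r)\le k-r\ell_\eta$, so
\[
(\eta\ell_\eta)'=\ell_\eta+1/M\le k(1+\ell_\eta),
\]
and therefore $(\eta\ell_\eta)^2\le I_0$. By \eqref{eq:ul}, $\chi-\xi=\eta\ell_\eta-\xi/M$ lies in
$[0,\eta\ell_\eta]$, which proves the second inequality in \eqref{eq:I}.

For the third, note that $\chi=\eta\ell_\eta+k\eta-\varrho_\eta=\eta\ell_\eta+\eta(\varrho_\eta-r)$.
The first form gives $\chi'\le k(2+\ell_\eta)$. Using
$\varrho_\eta-r\le\ell_\eta(r+\varrho_\eta)/2$ twice,
\[
\chi\chi'\le k\eta\ell_\eta(2+r+\varrho_\eta)(1+\ell_\eta/2)
\le k\eta\ell_\eta\big[2(1+r)+(1+r+\varrho_\eta)\ell_\eta\big]\le(1+r)I_0' .
\]

\emph{Case $\eta<n$.} The terms with $b$ and with $zW_u$ both contribute non-negative amounts to $I$.
For $\eta\le u\le n$ we have $\hat v_u-v\ge U_u(\ell_u-\ell_\eta)$, because $z+\ell_\eta\ge0$, and
$ug_u\ge k(1+u)$ by \eqref{eq:ul}. Hence
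\[
I\ge2k\int_\eta^n u|\ell_u|\,du+k^2\int_\eta^n(1+u)(\ell_u-\ell_\eta)\,du .
\]
The last term is at least $k\int_\eta^n|\ell_u|\,du$. Indeed, both vanish at $\eta=n$, and their
derivatives with respect to $-\eta$ satisfy
\[
\frac{k^2(m^2-M^2)}{2U_\eta}=\frac{k|\xi|}\eta\cdot\frac{m+M}{2M}\ge k|\ell_\eta|
\]
by \eqref{eq:ul}. It follows that $I\ge k\int_\eta^n(2u+1)|\ell_u|\,du=W_\eta$. Since
$(1+u)(r+\varrho_u)\le2u+1$, the second inequality in \eqref{eq:logs} gives
$(2u+1)|\ell_u|\ge2(1-k(1+u))$, so $W_\eta\ge\xi^2$. Finally, \eqref{eq:ul} shows that
$(1+r)\xi\le\chi\le0$. Together with $I\ge\xi^2$, this gives the other two inequalities in
\eqref{eq:I}.
\end{proof}

\begin{lem}\label{lem:linear}
Let $\mathcal L=C_vv+C_ww+\mathcal B$.
\begin{enumerate}
\item If $\sigma\ge1$ and $q=\frac12\log\min(\sigma,2)$, then
$\mathcal L\ge-q(kb-1)+q^2\big(\frac85kw+zv+4zm\big)$.
\item If $\sigma<1$ and $q=\min\big(\frac{1-\sigma}2,\frac14\big)$, then
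$\mathcal L\ge q(kb-1)+2q^2(kw+zm)$.
\end{enumerate}
\end{lem}
\begin{proof}
For fixed $r$, the function $2C_v-z\gamma(\sigma)-k(\sigma-1)$ of $s$ vanishes at $s=r$ and has
derivative
\[
\frac{s-r}{(1-s)^2}\Big[\Big(\frac{1-s}{s^2}+\log s\Big)+(-\log r-k)\Big].
\]
Both terms in the bracket are non-negative, so
\begin{equation}\label{eq:Cv}
2C_v\ge z\gamma(\sigma)+k(\sigma-1).
\end{equation}

Suppose that $\sigma\ge1$. Then $\sigma-1\ge2q+2q^2$ and $\gamma(\sigma)\ge2q^2$. Hence
$C_v\ge kq+zq^2$ and $\mathcal B\ge q+q^2(1+zm)^2\ge q+4zmq^2$. Since $\ell\ge(s-r)/s$,
\[
\frac d{ds}\,r(K-\ell)=\frac{r\ell}{1-s}-\frac rs\ge\frac rs(\sigma-2)\ge\min(\sigma-2,0).
\]
Integrating with $ds=k\,d\sigma/\sigma^2$ gives $C_w\ge k\big(\gamma(e^{-2q})-q\big)$. The ratio
$\gamma(e^{-a})/a^2=\int_0^1(1-\theta)e^{-a\theta}d\theta$ is decreasing in $a$ and equals
$0.402\ldots$ at $a=\log2$. Thus $C_w\ge k(\frac85q^2-q)$, and the first claim follows.

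Suppose that $\sigma<1$. Then $2C_w\ge-r\ell\ge r-s=k(1/\sigma-1)$. With \eqref{eq:Cv},
\[
C_vv+C_ww\ge\frac{1-\sigma}2\,kb+\frac{(1-\sigma)^2}{2\sigma}\,kw\ge qkb+2q^2kw .
\]
Also $\frac14(\sigma^2-1)\ge\max\big(\frac{\sigma-1}2,-\frac14\big)=-q$, so $\mathcal B\ge-q+2zmq^2$.
\end{proof}

\subsection{Proof of the Main Result}

It remains to absorb the term $\pm q(kb-1)$.

\begin{prop}\label{prop:pointwise}
At every point $(t,x)$, $\ \frac12\Gamma+\mathcal P+\mathcal L\ge0$.
\end{prop}
\begin{proof}
From $w/\tau=M(1+z\omega)$ and $v=M\eta(z+\ell_\eta)$ we obtain
\begin{equation}\label{eq:kb}
kb-1=kw(1-1/\tau)+kM\delta-W_\eta .
\end{equation}
Write $Y=kM$ and $\tilde Y=k\tilde M$, and let $q\ge0$ be as in Lemma~\ref{lem:linear}.

\emph{Case $\sigma\ge1$.} If $\tau\le1$, then $kb\le1$ by \eqref{eq:kb}, and $\Gamma$, $\mathcal P$ and
$\mathcal L$ are all non-negative. Let $\tau>1$ and $\varepsilon=1-1/\tau$. Then
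$kb-1\le\varepsilon(kw+zkM\tilde M)$. By Lemma~\ref{lem:P},
\[
rM+v+1\ge k(M^2-M+1)\ge\tfrac34kM^2 .
\]
Since $w\ge\tau M$, the last inequality in \eqref{eq:logs} gives
\[
\tfrac12\Gamma\ge\tfrac14\varepsilon^2\big[kw+z\tau(rM+v+1)\big]
\ge\tfrac14\varepsilon^2\big[kw+\tfrac34zkM\tilde M\big].
\]
Completing the square in each of the two terms, we find
$\frac12\Gamma-q(kb-1)\ge-q^2\big(kw+\frac43zkM\tilde M\big)$. By Lemmas~\ref{lem:P}
and~\ref{lem:linear}, it is now enough to show that
\[
\tfrac35kw+zv+4zm-\tfrac43zkM\tilde M\ge0 .
\]
As $w\ge z(\tilde M^2-\tilde M)$ and $v\ge kM^2-M$, the left side is at least $zm$ times
\[
\tfrac35(\tilde Y^2-\tilde Y)+Y^2-Y+4-\tfrac43Y\tilde Y
=\big(Y-\tfrac12-\tfrac23\tilde Y\big)^2+\big(\tfrac7{45}\tilde Y^2-\tfrac{19}{15}\tilde Y+\tfrac{15}4\big).
\]
The last quadratic is positive, because $(19/15)^2<7/3$.

\emph{Case $\sigma<1$.} Here $q\le\frac14$, so Lemma~\ref{lem:P} gives
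$\mathcal P\ge q(W_\eta-2\delta\xi)$. By Lemma~\ref{lem:linear} and \eqref{eq:kb},
\begin{equation}\label{eq:last}
\tfrac12\Gamma+\mathcal P+\mathcal L\ge\tfrac12\Gamma+q\big[kw(1-1/\tau)+(2-Y)\delta\big]+2q^2(kw+zm).
\end{equation}
If $\tau\ge1$, then $\delta\ge0$ and $w(1-1/\tau)\ge\eta\delta$ by \eqref{eq:wtau}. The bracket is then
at least $(2-k)\delta\ge0$, and we are done. Let $\tau<1$ and $\varepsilon=1-\tau$, so that
$\delta=-zM\varepsilon$. The right side of \eqref{eq:last} is at least
\[
\tfrac12kw\big[\gamma(1/\tau)-2q(1/\tau-1)+4q^2\big]
+z\big[\tfrac12rw\gamma(1/\tau)+\tfrac12\gamma(\tau)-q\varepsilon M(2-Y)+2q^2m\big].
\]
Since $\gamma(1-2q)\le4q^2$ for $0\le q\le\frac14$, the first bracket is at least
$\gamma\big((1-2q)/\tau\big)\ge0$. By \eqref{eq:logs} and $w\ge\tau M$, the second is at least
\[
\tfrac14(rM+1)\varepsilon^2-q\varepsilon M(2-Y)+2q^2m .
\]
This is clearly non-negative when $Y\ge2$. When $Y<2$, it is non-negative provided that
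$Y^2(2-Y)^2\le2(rY+k)$, and this holds because
$Y^2(2-Y)^2\le Y(2-Y)\le2\min(Y,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $x=0$ we have $v=0$, $z=0$ and $\eta=n$, so $\Phi+Vv$ and $\Psi+Tzw$ both vanish there. By
\eqref{eq:green}, the two derivatives in \eqref{eq:decomp} integrate to zero.
Lemmas~\ref{lem:deriv} and~\ref{lem:forward} and Proposition~\ref{prop:pointwise} now give
\[
J'(1)=\av{T\big(\tfrac12\Gamma+\mathcal P+C_vv+C_ww+\mathcal F\big)}
\ge\av{T\big(\tfrac12\Gamma+\mathcal P+\mathcal L\big)}\ge0 .
\]
Parts 1 and 2 follow from Proposition~\ref{prop:reduce}, and part 3 from \eqref{eq:little}.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Fixed Rate Policies}

In the model of \cite{KLT}, arrivals follow an MMPP whose phase process is an irreducible finite
Markov chain with generator $c\mathbf Q$. Suppose that serving at rate $\mu$ costs $e(\mu)$ per unit
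time, and that each job in the system costs $\kappa\ge0$ per unit time. A \emph{fixed rate policy}
uses the same rate $\mu>\bar\lambda$ whenever the system is non-empty.

\begin{cor}\label{cor:fixed}
For every such $\mathbf Q$, all arrival rates and every function $e$, the long-run average cost of
each fixed rate policy is non-increasing in $c$. So is the infimum of this cost over any set of
rates exceeding $\bar\lambda$.
\end{cor}
\begin{proof}
The server is busy a fraction $\bar\lambda/\mu$ of the time, so the cost is
$e(\mu)\bar\lambda/\mu+\kappa L(c)$. Apply Theorem~\ref{thm:main}(3).
\end{proof}

The conclusion is the same if effort is also charged while the server is idle.

\begin{ex}
Example 4.2 of \cite{KLT} uses a cyclic phase process on eight states, which is not stochastically
monotone. In its Case III, the reported costs of the best fixed rate are $35.57$, $33.88$, $32.72$
and $31.94$ for $c=0.25$, $0.5$, $0.75$ and $1$. Corollary~\ref{cor:fixed} shows that this ordering
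holds for all values of $c$, and for any assignment of arrival rates to the phases.
\end{ex}

If the service rate is a positive function of the phase, then $(\lambda,\mu)$ is again an
environment. For stable policies of this kind, Theorem~\ref{thm:main}(2) shows that the mean number
of jobs found by an arrival is non-increasing in $c$.

\subsection{Periodic Poisson Arrivals}

\begin{cor}
Let $\lambda\ge0$ have period 1 and mean $\bar\lambda\in(0,\mu)$. In the $M_t/M/1$ queue with arrival
rate $\lambda(t/\Theta)$ and constant service rate $\mu$, the long-run average queue length and
waiting time are non-decreasing in the period $\Theta$.
\end{cor}
\begin{proof}
Shifting $\lambda$ by a uniform random variable on $[0,1]$ makes it stationary and ergodic. Apply
Theorem~\ref{thm:main}(3) with $c=1/\Theta$.
\end{proof}

\section{Conclusions}\label{sec:conclude}

We have shown that Ross's second conjecture holds for the stable single server queue with
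exponential service times, a constant service rate and any stationary ergodic arrival rate. The
dependence assumptions of earlier results are therefore not needed in this model.

Several questions remain. Mixtures of exponential distributions satisfy the light traffic
criterion of \cite{Shmalo}, and we do not know whether the conjecture holds for them at every load.
Our results concern means, so they say nothing about general convex holding costs. They also
require that the service rate not depend on the queue length. The decrease in the \emph{optimal}
cost seen in the tables of \cite{KLT} is thus not covered here.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
We begin with a continuity property. Let $\mu\equiv1$ and $t_1=-\infty$. Suppose that
$\lambda_i\to\lambda$ locally in $L^1$, that $N_i\to N>0$, and that
$\int_{t-h}^t\lambda_i\le a+\theta h$ for all $i,t,h$, where $\theta<1$. Let $h_1<h_2<\cdots$ be the
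jump times of $\Pi_2$. By independence, $\Pi_1$ is almost surely continuous at all of the countably
many arguments below and at their limits, and \eqref{eq:loynes} for $(\lambda_i,N_i)$ equals
\[
\sup_{j\ge1}\Big[\Pi_1\Big(N_i\int_{t-h_j/N_i}^t\lambda_i\Big)-j+1\Big].
\]
The $j$th term is at most $\Pi_1(a\sup_iN_i+\theta h_j)-j+1$. This is a random walk in $j$ with
negative drift and exponential moments, so it tends to $-\infty$ and has an integrable maximum.
Hence the queue lengths converge almost surely to $X^N(t)$, and they are dominated by an integrable
variable that does not depend on $i$ or $t$. Taking $\lambda_i=\lambda$ proves part 1.

For part 2, note that $\lambda(\cdot/N_0)$ is regular whenever $\lambda$ is, and that its function $J$
is $N\mapsto N_0J(N_0N)$. The hypothesis thus gives $J'(N_0)\ge0$ for all $N_0$, so $J$ is
non-decreasing.

In (a), the time change $t\mapsto\int_0^t\mu$ preserves the integral and reduces the claim to
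$\mu\equiv1$. Extend $\lambda$ by zero outside $[0,t_0]$. Choose regular functions $\lambda_i$ with
periods $\Theta_i\to\infty$ such that $\int_0^{\Theta_i}|\lambda_i-\lambda|\to0$. The mass of
$\lambda_i$ per period is bounded, so the continuity property applies with $\theta=1/2$ for large $i$.
The non-decreasing functions $J_i$ therefore converge to
$\int_0^{t_0}\lambda(t)\E[1+X^N(t)]\,dt$, which proves (a).

For (b), apply (a) to each path of the environment and take expectations. By stationarity,
$\E[\lambda(t)X^N(t)]$ with $t_1=0$ equals $\E[\lambda(0)X^N(0)]$ with $t_1=-t$. By monotone
convergence, this increases to $\bar\lambda A(1/N)$ as $t\to\infty$. Dividing by $t_0$ and letting
$t_0\to\infty$ shows that $A(1/N)$ is non-decreasing in $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
Equation \eqref{eq:fwd} has a minimum principle. Suppose that $(f_j)_{j\ge0}$ is a periodic solution
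with $f_0\ge0$ and $f_j\to0$ uniformly as $j\to\infty$. At a negative minimum $f_j(t)$ the equation
forces $f_{j-1}(t)=f_j(t)$, and repeating this contradicts $f_0\ge0$. Hence $f_j\ge0$ for all $j$.

Let $\bar\lambda<1$ be the mean of $\lambda$. The sequences $R_j$, $R_j-R_{j+1}$ and
\[
E_j(t)=\bar\lambda^{\,j}\exp\Big((1/\bar\lambda-1)\int_0^t(\lambda-\bar\lambda)\Big)
\]
are periodic solutions that tend to zero uniformly and are strictly positive at $j=0$. The minimum
principle gives $E_j/C\le R_j-R_{j+1}\le R_j\le CE_j$ for some $C$. Thus $R_{j+1}/R_j$ is bounded
away from 0 and 1. The bounds on $r$, $s$ and $DT$ follow, and $\partial z=k$ gives the bounds on $z$.

Until the system empties, the queue length minus $\int(\lambda-1)$ is a martingale. Since
$\int_0^t(\lambda-\bar\lambda)$ is bounded, optional stopping shows that $y_1$ is bounded. Also
$y_1\ge1$. The passage time from $j+1$ jobs to one job has the same distribution as the time to
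empty from $j$ jobs, so $y_{j+1}-y_j$ is an average of values of $y_1$. Hence
$1\le y_{j+1}-y_j\le C$, which gives $1\le b\le C$ and $\hat x\le v\le C\hat x$. The bounds on $v$
follow because $\lambda$ is bounded and bounded away from zero.
\end{proof}

\end{document}
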